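# The trade-off between power and computing time for scan statistics under a general design

Claude

*Autonomous unpublished manuscript*

We study the detection of an axis-parallel box with elevated success probability in the Bernoulli model, for an arbitrary configuration of $N$ locations in a fixed dimension $d$ and fixed success probabilities. Scanning all boxes detects clusters with of order $d\log N$ locations. For $\tau>1$ and $\rho=\tau/(\tau-1)$, we construct a scan that takes $N^{\tau+o(1)}$ steps and detects clusters with of order $\tau\rho^{2d}\log N$ locations on every design.

For $d\ge6$ we prove an unconditional converse for tests that are built from $N^{\tau+o(1)}$ nondecreasing operations and must tolerate a background rate slightly below the null rate. On some designs these tests need of order $d^{-1}\rho^{d/12}\log N$ locations. In particular, such tests of almost linear size cannot attain the rate $\log N$ on all designs.

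For unrestricted algorithms we assume the randomized exponential time hypothesis and allow repeated locations. Then attaining the optimal signal strength on every design, even up to a factor $o(d)$, takes time $N^{\Theta(d)}$.

## 1. Introduction and overview of results

In the Bernoulli model of Kulldorff (1997), each of $N$ locations in $\mathbf R^d$ carries a label 0 or 1. The locations form the *design*. We treat them as fixed, and they need not be distinct. A *box* is a product of $d$ closed intervals, and $\#R$ is the number of locations in the box $R$. Under $\mathbb P_q$ the labels are independent with success probability $q$. Under $\mathbb P_{R,p,q}$ this probability is raised to $p>q$ inside the unknown box $R$.

Walther (2010) showed that statistical optimality and fast computation are compatible in this problem if the design is drawn from a distribution with weakly dependent marginals. His scan uses an almost linear number of windows and attains the sharp detection boundary. Related results for data on a grid are due to Arias-Castro, Donoho and Huo (2005) and Sharpnack and Arias-Castro (2016). Walther works in the plane and notes that his results extend to higher dimensions. He defers the case of a general design, and he suggests that problems of this kind typically admit a small set of windows that gives optimal power.

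General designs are the rule in two common situations.

EXAMPLE 1. In flow cytometry each cell is described by many markers. The markers are strongly dependent, and the cells concentrate near sets of low dimension.

EXAMPLE 2. In surveillance data the coordinates may be a district, a week and an age group, so that many people share a location.

A general design causes little statistical difficulty. Write
$$I(p,q):=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}.$$
Boxes cut out at most $N^{2d}$ nonempty sets of locations. By the inequalities of Chernoff and Boole, a scan over all of them detects $R$ as soon as
$$\#R\ \ge\ (2d+\varepsilon)\frac{\log N}{I(p,q)}.\tag{1}$$
The question is how much of this power survives when the computing time is limited to about $N^\tau$. Put
$$\rho:=\frac{\tau}{\tau-1}.$$
Suppressing factors that depend only on the success probabilities, we obtain the following answers.

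- On every design, a scan that takes $N^{\tau+o(1)}$ steps detects clusters with $\tau\rho^{2d}\log N$ locations.
- For $d\ge6$ there are designs on which every *monotone* test of size $N^{\tau+o(1)}$ misses clusters with $d^{-1}\rho^{d/12}\log N$ locations, if the background rate may be slightly below the null rate. Monotone tests include scans over any windows chosen from the design, with any critical values. For them the linear dependence on $d$ in (1) becomes exponential at every polynomial budget. With an almost linear budget even the rate $\log N$ is lost, already in dimension six.
- Assume the randomized exponential time hypothesis. Then any algorithm that comes within a factor $o(d)$ of the optimal signal strength on every design, including designs with repeated locations, needs time $N^{\Omega(d)}$. Time $N^{O(d)}$ suffices.

The first two results determine the trade-off for monotone tests as $\rho^{\Theta(d)}$, up to factors $\tau$ and $d$. They show that the fast and optimal scan depends on a condition on the design in an essential way. The lower bounds concern the least favorable designs.

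Sections 2 and 3 state the results, Section 4 gives the algorithm, and Section 5 contains the proofs. Limits refer to $N\to\infty$ with $d$, $\tau$ and the success probabilities fixed.

## 2. A scan statistic for an arbitrary design

We look for a set of windows such that every box contains a window with a guaranteed share of its locations.

**THEOREM 1.** *Let $d\ge1$ and $\tau>1$, and let $N$ be large enough. For every design there is a set $\mathcal W$ of boxes such that:*

1. *Every box $R$ with $\#R\geq 1$ contains some $W\in\mathcal W$ with $\#W\ge\rho^{-2d}\,\#R$.*
2. *$|\mathcal W|\le N^\tau(\log N)^C$, where $C$ depends only on $d$ and $\tau$.*

The construction locates the $2d$ faces of $R$ one after another by bisection, with a total budget of about $\tau\log_2N$ questions. A location is lost if the search for some face stops while it is still unclear on which side the location lies. By bisecting at suitably weighted medians, we ensure that each location is in doubt during only about $\log_2N$ questions, counted over all faces together. A random division of the budget among the faces then keeps the location with probability at least $(1-1/\tau)^{2d}$. The reweighting is in the spirit of Clarkson (1995).

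Families with property 1 are studied in discrete geometry under the name of Mnets. The closest earlier work is that of Mustafa and Ray (2017). They obtain a constant share with almost linear size for rectangles in the plane, and a trade-off between share and size for the dual system of planar rectangles.

Let $\hat p(W)$ be the proportion of 1's in $W$, and fix $\alpha\in(0,1)$. Call $W\in\mathcal W$ *significant* if
$$\hat p(W)>q\qquad\text{and}\qquad \#W\cdot I(\hat p(W),q)\ge\log(|\mathcal W|/\alpha).\tag{2}$$
The scan rejects if some window is significant.

**COROLLARY 1.** *Let $0<q<p\le1$ and $\varepsilon>0$. The scan has level $\alpha$ under $\mathbb P_{q'}$ for every $q'\le q$. Suppose that the success probability is $p$ on a box $R$ with*
$$\#R\ \ge\ (1+\varepsilon)\,\tau\rho^{2d}\,\frac{\log N}{I(p,q)}.$$
*Then, whatever the labels outside $R$, a window inside $R$ is significant with probability tending to one, uniformly in $R$ and in the design.*

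If $q$ is unknown, it can be replaced in (2) by the overall proportion of 1's. The level is then at most $\alpha$ under the permutation distribution, by Hoeffding (1963, Theorem 1 and Section 6). The power statement remains true under $\mathbb P_{R,p,q}$ when $\#R=o(N)$, because the overall proportion converges to $q$.

## 3. Optimality

One might hope to remove the factor $\rho^{2d}$ by choosing better windows, or by pooling weak evidence from many windows. We consider a class of procedures that allows both.

A *monotone test of size $L$* is given by real functions $g_1,\dots,g_L$ of the labels. Each $g_i$ is a constant, a single label, or $\varphi_i(g_j,g_l)$ with $j,l<i$, where $\varphi_i:\mathbf R^2\to\mathbf R$ is nondecreasing in each argument. The test rejects if $g_L\ge0$. These are the monotone real circuits of Pudlák (1997). The test may depend in any way on the design and on the success probabilities, and nothing is charged for finding it.

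The sum of the labels in a box can be formed with $O(\log^dN)$ additions after almost linear preparation; see Proposition 1. So the class contains, with about their usual cost, one-sided scans with arbitrary penalties or size-dependent critical values, including (2). It also contains one-sided average likelihood ratios, and dynamic programs built from sums, maxima, minima and products of nonnegative quantities.

Suppose that the background rate is known to lie in an interval $[q_0,q]$, which may be arbitrarily short. A test must keep its level at $q$ and have power at $q_0$. The scan of Corollary 1 does so even for $q_0=0$.

**THEOREM 2.** *Let $d\ge6$, $\tau>1$ and $0\le q_0<q<1$. Set $D:=\lfloor d/2\rfloor$, $\delta:=(q-q_0)/(1-q_0)$ and*
$$\Gamma:=\frac1{6D}\max\Big\{(\tau-1)^{2-D},\ e^{D/(e\tau)}\Big\}.$$
*Then $\Gamma\ge\rho^{d/12}/(3d)$. For every large $N$ there are a design, in which no two locations share a coordinate, and a nonempty set $\mathcal R_N$ of boxes with the following properties. All boxes in $\mathcal R_N$ contain the same number $k_N\ge\Gamma\log N/\log(1/\delta)$ of locations. Every sequence of monotone tests of size at most $N^{\tau+o(1)}$ satisfies, for every $p\le1$,*
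$$\frac1{|\mathcal R_N|}\sum_{R\in\mathcal R_N}\mathbb P_{R,p,q_0}(\text{reject})\ \le\ \mathbb P_q(\text{reject})+o(1).\tag{3}$$
*If $q_0=0$ and $\mathbb P_q(\text{reject})\le\alpha<1$, then the left side of (3) tends to zero.*

Thus the test has no asymptotic power beyond its level, even if every label in the cluster is 1. As $\tau\downarrow1$ we have $\Gamma\to\infty$. Hence, for every constant $c$, there are designs in $\mathbf R^6$ on which all monotone tests of size $N^{1+o(1)}$ miss clusters with $c\log N$ locations. By (1), the full scan detects these clusters once $c>12/I(p,q)$.

The mechanism is as follows. A cluster is specified by $D$ words over an alphabet of size $b$. Whether a given location belongs to the cluster depends on $h$ of their letters, where $b^h\approx N$. A computation of size $N^\tau$ cannot run through the values of more than $\tau h$ letters. But the locations that are determined by any $\tau h$ letters make up only an exponentially small share of the cluster.

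Scan statistics are usually calibrated by permutation, without a known background rate. Such a procedure consists of a test $\psi_n$ for each value $n$ of the total number of 1's. Say that it *finds evidence in $R$* if $\psi_n$, for the observed $n$, still rejects after the labels outside $R$ have been set to 0. A scan that has a significant window inside $R$ does this, and that is the guarantee proved by Walther (2010, Theorem 2(a)).

**COROLLARY 2.** *Let $d\ge6$, $\tau>1$ and $0<q<p\le1$. There are designs with the following property. Suppose that the $\psi_n$ are monotone tests of size at most $N^{\tau+o(1)}$, and that each has level $\alpha<1$ when $n$ ones are placed uniformly at random. Then there are boxes $R_N$ with $\#R_N\ge\Gamma\log N/\log(2/q)$ such that*
$$\mathbb P_{R_N,p,q}(\text{the procedure finds evidence in }R_N)\to0 .$$

Monotone tests do not include algorithms that exploit cancellation, or that prune a search according to the labels, like that of Neill and Moore (2004). The next result applies to all algorithms and uses a single known background rate.

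Fix rational numbers $0<q<p<1$. Given a design and $k\le N$, the *risk at $p$* of a test is
$$\mathbb P_q(\text{reject})+\max_{\#R\ge k}\mathbb P_{R,p,q}(\text{accept}).$$
For $A\ge1$ let $p_A:=q+(p-q)/\sqrt A$, so that the signal strength $k(p-q)^2$ is divided by $A$. Consider a randomized algorithm whose input is the design, $k$ and the labels. Only the order of the coordinates matters, so we take them to be integers between 0 and $N$. Call the algorithm *$A$-optimal in dimension $d$* if its risk at $p$ is at most $1/2$ for every design and every $k$ for which some test has risk at most $1/10$ at $p_A$.

The randomized exponential time hypothesis (Impagliazzo and Paturi, 2001) states that, for some $s>0$, no randomized algorithm decides the satisfiability of 3-CNF formulas in $\nu$ variables in time $O(2^{s\nu})$.

**THEOREM 3.** (a) *There is a 1-optimal algorithm with running time $N^{O(d)}$.*

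(b) *Assume the randomized exponential time hypothesis. There is $c>0$, depending only on $p$, $q$ and $s$, such that every $A$-optimal algorithm in dimension $d$ with running time $O(N^\tau)$, $\tau\ge1$, satisfies*
$$A+\tau\ge c\,d .$$

A worst-case hypothesis suffices here although the labels are random. The reason is that near the detection boundary the likelihood ratio is only polynomial in $N$. A test that reacts to a cluster therefore leaves a measurable trace of that cluster in its behavior on pure noise. Running the test many times on noise reveals part of the cluster, and the design can be chosen so that the cluster encodes a satisfying assignment.

*Comparison with earlier lower bounds.* Maximizing a statistic over boxes is known to be hard for adversarial labels or weights; see Giannopoulos, Knauer, Wahlström and Werner (2012) and Backurs, Dikkala and Tzamos (2016). This does not limit the power of tests, which face random labels and need not compute a maximum. Computational lower bounds for testing, such as those of Berthet and Rigollet (2013) and Ma and Wu (2015), typically concern growing dimension and assume that planted cliques are hard to detect. Zhang, Wainwright and Jordan (2014) use a worst-case hypothesis and an adversarial design for an estimation problem.

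The proof of Theorem 2 uses the approximation method of Razborov (1985), in the form for real gates due to Pudlák (1997), together with the robust sunflowers of Rossman (2014). Its design resembles constructions of Pach and Tardos (2013) and Afshani, Arge and Larsen (2012). The proof of Theorem 3 combines a geometric encoding like that of Giannopoulos et al., the isolation idea of Valiant and Vazirani (1986), and the search for large Fourier coefficients of Goldreich and Levin (1989) and Kushilevitz and Mansour (1993).

*What remains open.* The exponential lower bound is proved only for monotone tests. For unrestricted algorithms the proved loss is linear in $d$, and the proof needs repeated locations. The exponents $d/12$ and $2d$ differ by a constant factor, and Theorem 2 does not cover dimensions three to five.

## 4. Algorithm

Let $m:=2d$ and represent a location $x$ by $z:=(x,-x)\in\mathbf R^m$. Every box then has the form $\{z\le t\}$, where the inequality is coordinatewise. We call $t_a$ the $a$th face. Set
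$$H:=m+\big\lceil\log_2\big(N(2\log_2N)^m\big)\big\rceil,\qquad U:=\lceil\tau H\rceil .$$
Give each location weight 1 and call $\mathrm{Search}(1,-\infty,\infty,0)$. The set $\mathcal W$ consists of the boxes that are output and contain a location.

```
Search(a, l, r, u):
    Set t'_a := l.
    if a = m: output the box {z ≤ t'}
    else: call Search(a+1, -∞, ∞, u).
    Call a location open if l < z_a < r.
    if u < U and some location is open:
        Choose y among the values z_a of the open locations so that
        the open locations with z_a < y, and those with z_a > y,
        each carry at most half of the open weight.
        for (l', r') = (l, y) and (y, r) do:
            Double the weights of the locations with l' < z_a < r'.
            Call Search(a, l', r', u+1).
            Undo the doubling.
```

**PROPOSITION 1.** *The algorithm can be implemented in $N^\tau(\log N)^{O(1)}$ steps. The sums of the labels in all windows can be formed with $N^\tau(\log N)^{O(1)}$ additions, arranged in a way that depends only on the design.*

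## 5. Proofs

**PROOF OF THEOREM 1.** A call of Search is determined by a sequence of at most $U$ binary choices and fewer than $m$ moves to the next face. So there are at most
$$m(U+1)\binom{U+m}m2^U=N^\tau(\log N)^{O(1)}\tag{4}$$
calls, which gives part 2.

Fix $R=\{z\le t\}$. A *schedule* is a vector $u=(u_1,\dots,u_m)$ of nonnegative integers. It defines the following run, in which we ignore the limit $U$ for the moment. At face $a$ perform $u_a$ bisections, skipping them once no location is open. At each bisection pass to $(y,r)$ if $t_a\ge y$, and to $(l,y)$ otherwise.

Throughout the run $l\le t_a<r$. Hence the resulting box $W_u$ lies in $R$. Moreover, a location of $R$ that is no longer open satisfies $z_a\le l$. If $\sum u_a\le U$, then $W_u$ is output by the algorithm.

Let $V_a$ be the total weight after face $a$, with $V_0=N$. During face $a$ the open weight starts at $V_{a-1}$. It never increases, because at most half of it remains open and is then doubled. So each bisection adds at most $V_{a-1}/2$ to the total. A location that is open after $j$ bisections has weight at least $2^j$, which forces $j\le\log_2V_{a-1}$. Thus
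$$V_a\le V_{a-1}\big(1+\tfrac12\log_2V_{a-1}\big).$$
For large $N$, induction gives $V_a\le N(2\log_2N)^a\le N^2$ for all $a\le m$ and all schedules.

Now fix a location $x$ in $R$. Let $s_a\ge1$ be the number of bisections at face $a$ after which $x$ would cease to be open. It depends on $u_1,\dots,u_{a-1}$ but not on $u_a$. If $u_a\ge s_a$ for all $a$, then $x\in W_u$. In that case the final weight of $x$ is $2^{\sum(s_a-1)}\le V_m$, so $\sum s_a\le H$.

Given nonnegative integers $o_1,\dots,o_m$ with sum at most $U-H$, define $u_a:=s_a+o_a$ successively for $a=1,\dots,m$. This map is injective, and each schedule in its image has $\sum u_a\le U$ and $x\in W_u$. Hence, among all schedules with $\sum u_a\le U$, the proportion with $x\in W_u$ is at least
$$\binom{U-H+m}m\Big/\binom{U+m}m=\prod_{i=1}^m\Big(1-\frac H{U+i}\Big)\ge\Big(1-\frac1\tau\Big)^m=\rho^{-2d}.$$
Summing over $x$ shows that the average of $\#W_u$ is at least $\rho^{-2d}\#R$. This gives part 1. $\square$

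**PROOF OF COROLLARY 1.** Under $\mathbb P_{q'}$, Chernoff's inequality bounds the probability of (2) by $\alpha/|\mathcal W|$, and the level follows. Let $W\subset R$ be the window from Theorem 1. Then $\#W\cdot I(p,q)\ge(1+\varepsilon)\tau\log N$, and $\hat p(W)\to p$ in probability, uniformly in $R$ and in the design. Since $\log(|\mathcal W|/\alpha)\le(\tau+o(1))\log N$, the window $W$ is significant with probability tending to one. $\square$

The proof of Theorem 2 rests on the following lemma. We identify a vector of 0's and 1's with the set of its 1's.

**LEMMA 1.** *Let $\mathcal C$ be a set of $n\ge2$ elements, and let $Z\subset\mathcal C$ contain each element independently with probability $\theta\in(0,1)$. Let $K\ge1$ be an integer. Let $S\subset\mathcal C$ be a random set such that $\mathbb P(T\subset S)\le\zeta_1$ whenever $|T|=1$, and $\mathbb P(T\subset S)\le\zeta$ whenever $|T|=K+1$. Let $g_1,\dots,g_L$ be a monotone test on the subsets of $\mathcal C$ with $\mathbb P(g_L(Z)<0)>\beta>0$. Then*
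$$\mathbb P(g_L(S)\ge0)\le LM^2\zeta+M\zeta_1,$$
*where $M:=2\kappa^K$, $\kappa:=2K\theta^{-1}\log(1/\varepsilon)$ and $\varepsilon:=\beta L^{-1}(n+1)^{-2K}$.*

**PROOF.** A *term* is a subset of $\mathcal C$ with at most $K$ elements. There are at most $(n+1)^K$ terms. A nonempty family $\mathcal F$ of terms *forces* $T_0$ if all its members strictly contain $T_0$ and
$$\mathbb P(\text{no member of }\mathcal F\text{ lies in }T_0\cup Z)\le\varepsilon.\tag{5}$$

We first show:

(A) Every family of at least $\kappa^\ell$ terms of size $\ell\ge1$ has a subfamily that forces some term.

Choose $T_0$ maximal among the sets of size less than $\ell$ that lie in at least $\kappa^{\ell-|T_0|}$ members. The empty set is one such set. Let $\mathcal G$ consist of the sets $T\setminus T_0$ for the members $T\supset T_0$, and let $j:=\ell-|T_0|$.

A set of size $i\in[1,j]$ lies in at most $\kappa^{j-i}\le\kappa^{-i}|\mathcal G|$ members of $\mathcal G$. For $i<j$ this follows from maximality, and for $i=j$ it is trivial. Janson's inequality (Janson, Łuczak and Ruciński, 2000, Theorem 2.18(ii)) states that $Z$ contains no member of $\mathcal G$ with probability at most $\exp(-\Lambda^2/\Delta)$. Here $\Lambda:=|\mathcal G|\theta^j$, and $\Delta$ is the sum of $\theta^{|G\cup G'|}$ over all ordered pairs of intersecting members, including $G=G'$. Since $j/(\kappa\theta)\le1/2$,
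$$\frac{\Delta}{\Lambda^2}\le\sum_{i=1}^j\binom ji(\kappa\theta)^{-i}\le e^{j/(\kappa\theta)}-1\le\frac{2j}{\kappa\theta}\le\frac1{\log(1/\varepsilon)}.$$
This proves (A).

Next we define real functions $v_1,\dots,v_L$ on the terms, in this order. For any $B\subset\mathcal C$, write $v_i^*(B)$ for the maximum of $v_i$ over the terms contained in $B$. If $g_i$ is a constant or an input, start with $v_i(T):=g_i(T)$. If $g_i=\varphi_i(g_j,g_l)$, start with
$$v_i(T):=\varphi_i\big(v_j^*(T),v_l^*(T)\big).$$
As long as some $\mathcal F$ forces a term $T_0$ with $v_i(T_0)<\min_{\mathcal F}v_i$, raise $v_i(T_0)$ to this minimum.

A raise creates no new value, so there are at most $(n+1)^{2K}$ raises for each $i$. Let $\Omega$ be the set of $Z$ for which the event in (5) occurs for none of the raises. Then $\mathbb P(Z\in\Omega)\ge1-\beta$.

(B) For all $Z\in\Omega$, all $i$ and all terms $T$, we have $g_i(T\cup Z)\ge v_i(T)$.

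For the starting values this follows by induction on $i$, because all the $g_j$ and $\varphi_i$ are nondecreasing. A raise preserves the inequality: some $T\in\mathcal F$ lies in $T_0\cup Z$, and so
$$g_i(T_0\cup Z)\ge g_i(T\cup Z)\ge\min_{\mathcal F}v_i .$$

Let $\mathcal M_i$ be the family of terms $T$ with $v_i(T)>v_i(T')$ for all proper subsets $T'$ of $T$. No subfamily of $\mathcal M_i$ forces a term, since otherwise a further raise would be possible. By (A),
$$|\mathcal M_i|\le\sum_{\ell=0}^K\kappa^\ell\le M .$$
Also, $v_i^*(B)$ is always attained at a member of $\mathcal M_i$, namely at any maximizer that is minimal under inclusion.

Call $S$ *exceptional* if, for some $g_i=\varphi_i(g_j,g_l)$, it contains sets $T\in\mathcal M_j$ and $T'\in\mathcal M_l$ with $|T\cup T'|>K$. This has probability at most $LM^2\zeta$.

(C) If $S$ is not exceptional, then $g_i(S)\le v_i^*(S)$ for all $i$.

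This is clear for constants and inputs. If $g_i=\varphi_i(g_j,g_l)$, let $v_j^*(S)$ and $v_l^*(S)$ be attained at $T\in\mathcal M_j$ and $T'\in\mathcal M_l$. Then $T\cup T'$ is a term, and by induction
$$v_i^*(S)\ge v_i(T\cup T')\ge\varphi_i\big(v_j(T),v_l(T')\big)\ge\varphi_i\big(g_j(S),g_l(S)\big)=g_i(S).$$

Finally, some $Z\in\Omega$ has $g_L(Z)<0$, so $v_L(\emptyset)<0$ by (B). If $g_L(S)\ge0$ and $S$ is not exceptional, then by (C) the set $S$ contains a nonempty member of $\mathcal M_L$. This has probability at most $M\zeta_1$. $\square$

**PROOF OF THEOREM 2.** We will choose integers $h,w,K\ge1$ and a set $\mathcal E$ of *patterns*, none of which depends on $N$. A pattern is a vector of $D$ nonnegative integers with sum $h$. We require:

(i) Every vector of $D$ nonnegative integers with sum at most $w$ dominates at most $K$ members of $\mathcal E$ coordinatewise.

(ii) The number $\gamma:=\Gamma K/|\mathcal E|$ satisfies $\gamma<1$ and $\tau+2\gamma<(w+1)/h$.

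*Choice of the patterns.* Suppose first that $\Gamma=(\tau-1)^{2-D}/(6D)$. Then $\tau<2$. Let $\mathcal E$ consist of all patterns, and put
$$g:=\lceil(1+1/D)(\tau-1)h\rceil,\qquad w:=h+g,\qquad K:=\binom{g+D-1}{D-1}.$$
Property (i) holds because a pattern dominated by a vector with sum $w$ is determined by their difference, which has sum $g$. As $h\to\infty$,
$$\frac K{|\mathcal E|}\to\big((1+1/D)(\tau-1)\big)^{D-1}<e(\tau-1)^{D-1}.$$
So $\gamma<(\tau-1)/(2D)$ for a large fixed $h$. Since $(w+1)/h>\tau+(\tau-1)/D$, property (ii) follows.

Otherwise $\Gamma=e^{D/(e\tau)}/(6D)$. Put $w:=\lfloor D/e\rfloor$ and $h:=\lfloor w/\tau\rfloor$, so that $h>D/(e\tau)-2$. If $h\ge1$, let $\mathcal E$ consist of the patterns with entries 0 and 1. Then (i) holds with $K:=\binom wh$, and
$$|\mathcal E|/K\ge(D/w)^h\ge e^h .$$
Hence $\gamma\le e^2/(6D)<1$ and $2\gamma<e/D\le1/h\le(w+1)/h-\tau$.

If instead $\lfloor w/\tau\rfloor=0$, then $\Gamma<e^2/18<1$. In that case take $h=K=1$, a single pattern, and any $w\ge\tau+2$.

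*The design.* Set
$$\mu:=\Big\lceil\frac{\Gamma\log N}{|\mathcal E|\log(1/\delta)}\Big\rceil,\qquad b:=\Big\lfloor\Big(\frac N{|\mathcal E|\mu}\Big)^{1/h}\Big\rfloor=N^{1/h-o(1)}.$$
A word $\omega$ over $\{0,\dots,b-1\}$ corresponds to the interval $[l(\omega),r(\omega)]\subset[0,1]$ of numbers whose expansion in base $b$ begins with $\omega$. A *cell* is a tuple $(\omega_1,\dots,\omega_D)$ of words whose lengths form a member of $\mathcal E$. There are $|\mathcal E|b^h$ cells.

For each cell place $\mu$ locations within distance $b^{-h}/4$ of the point
$$\big(l(\omega_1),r(\omega_1),\dots,l(\omega_D),r(\omega_D)\big),$$
with a zero appended if $d$ is odd. Place the remaining locations outside $[-1,2]^d$. This can be done so that no two locations share a coordinate.

For a tuple $\sigma=(\sigma_1,\dots,\sigma_D)$ of words of length $h$, let $y_a$ be the midpoint of the interval of $\sigma_a$. Define
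$$R_\sigma:=\{x\in[-1,2]^d:\ x_{2a-1}\le y_a\le x_{2a}\text{ for }a=1,\dots,D\},$$
and let $\mathcal R_N$ be the set of these boxes. The box $R_\sigma$ contains all locations of a cell if each $\omega_a$ is a prefix of $\sigma_a$, and none of them otherwise. So it contains exactly one cell of each pattern, and $k_N=|\mathcal E|\mu$ is as required.

Let $\sigma$ be uniform and let $S$ be the set of cells in $R_\sigma$. A given cell lies in $S$ with probability $\zeta_1:=b^{-h}$. If $K+1$ cells can lie in $S$ together, then their patterns are distinct. By (i), they jointly prescribe at least $w+1$ letters of $\sigma$. So we may take $\zeta:=b^{-w-1}$.

*The bound on the power.* Let $B$ and $B'$ be independent random sets of locations, independent of $\sigma$, that contain each location independently with probabilities $q_0$ and $\delta$. Then $B\cup B'$ has law $\mathbb P_q$. Let $Z$ be the set of cells all of whose locations lie in $B'$. It contains each cell independently with probability
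$$\theta:=\delta^\mu\ge\delta N^{-\Gamma/|\mathcal E|}.$$

Identify a set of cells with the set of their locations. By monotonicity, the left side of (3) is at most $\mathbb P(g_L(B\cup S)\ge0)$, while
$$\mathbb P(g_L(B\cup Z)\ge0)\le\mathbb P_q(\text{reject}).\tag{6}$$
Call $B$ *good* if $\mathbb P(g_L(B\cup Z)<0\mid B)>1/N$. By (6), the probability that $B$ is not good is at most $\mathbb P_q(\text{reject})+1/N$.

For fixed $B$, the functions $g_i(B\cup\cdot)$ form a monotone test of size $L$ on sets of cells. If $B$ is good, Lemma 1 applies with $\beta=1/N$. Since $K$ is fixed and $\log(1/\varepsilon)=O(\log N)$, we have $M\le N^{\gamma+o(1)}$. Therefore, uniformly in good $B$,
$$\mathbb P(g_L(B\cup S)\ge0\mid B)\le N^{\tau+2\gamma-(w+1)/h+o(1)}+N^{\gamma-1+o(1)},$$
which tends to zero by (ii). This proves (3). If $q_0=0$, then $B$ is empty. When the level is $\alpha<1$, the empty set is good for large $N$ by (6), which gives the last assertion.

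*The bound on $\Gamma$.* For $d\ge6$ we have $D-2\ge d/7$, $D\ge3d/7$ and $6D\le3d$. If $\tau\le3/2$, then $1/(\tau-1)=\rho-1\ge\rho^{3/5}$, so $(\tau-1)^{2-D}\ge\rho^{3d/35}$. If $\tau\ge3/2$, then $\tau\log\rho\le\frac32\log3<\frac53$, so $e^{D/(e\tau)}\ge\rho^{9d/(35e)}$. Both exponents exceed $d/12$. $\square$

**PROOF OF COROLLARY 2.** Take the design of Theorem 2 with $0$ and $q/2$ in place of $q_0$ and $q$. Let $n\ge3qN/4$. Labels with law $\mathbb P_{q/2}$ can be coupled so that, with probability $1-o(1)$, their 1's lie in a uniformly random set of size $n$. So $\psi_n$ has level $\alpha+o(1)$ under $\mathbb P_{q/2}$.

Apply the last assertion of Theorem 2 with $p=1$, taking the least favorable $n$ for each $N$. It shows that $\psi_n$ rejects the indicator of $R$ for only a proportion $o(1)$ of the boxes $R\in\mathcal R_N$, uniformly in $n\ge3qN/4$. By monotonicity, this rejection is necessary for finding evidence in $R$.

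Under $\mathbb P_{R,p,q}$ the law of $n$ is the same for all $R\in\mathcal R_N$, and $n\ge3qN/4$ with probability tending to one. The claim follows by averaging over $R$. $\square$

**PROOF OF THEOREM 3(a).** There are at most $N^{2d}$ different alternatives. Given a prior on them, the test that rejects when the averaged likelihood ratio exceeds 1 can be evaluated in time $N^{O(d)}$. It minimizes the prior average of $\mathbb P_q(\text{reject})+\mathbb P_{R,p,q}(\text{accept})$, so this average is at most the minimax risk.

Update the prior by multiplicative weights, and answer each prior with its test. By Freund and Schapire (1999), after $O(d\log N)$ rounds the uniform mixture of these tests has risk within $1/10$ of the minimax risk.

The updates require the risk of each test against each alternative. Simulation gives all of these to within $1/50$, with probability $19/20$, in time $N^{O(d)}$. This adds at most $2/50+2/20$ to the risk. So if the minimax risk is at most $1/10$, the total is less than $1/2$. $\square$

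**PROOF OF THEOREM 3(b).** We may assume $D:=\lfloor d/2\rfloor\ge2$. Below, $C$ denotes constants that depend only on $p$ and $q$. Constants implied by $O(\cdot)$ may also depend on $D$, $A$ and the algorithm.

Let $\Phi$ be a satisfiable 3-CNF formula in $\nu$ variables, with $\nu$ large. We describe a randomized *round* that tries to fix some variables while keeping $\Phi$ satisfiable. Split the variables into $D$ groups of sizes $\lfloor\nu/D\rfloor$ or $\lceil\nu/D\rceil$. Number the assignments of each group by integers between 1 and $n:=2^{\lceil\nu/D\rceil}$.

*Isolating a solution.* For each group independently, draw $j$ uniformly from $\{1,\dots,\nu\}$ and retain each of its assignments independently with probability $2^{-j}$.

Consider any $n'\ge1$ assignments of one group. For one value of $j$ we have $\xi:=n'2^{-j}\in(1/4,1/2]$. For this value, exactly one of them is retained with probability at least $\xi(1-\xi)\ge1/8$. Apply this to the groups in turn, each time to the values taken by the satisfying assignments that have survived so far. With probability at least $(8\nu)^{-D}$, exactly one satisfying assignment $\sigma^*$ survives. Assume that this happens.

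*The design.* Represent assignment $i$ of group $a$ by the point of $\mathbf R^d$ with entries $i$ and $n+1-i$ in coordinates $2a-1$ and $2a$, and zeros elsewhere. Set
$$\mu:=\Big\lceil\frac{10A\log n}{D(p-q)^2}\Big\rceil,\qquad k:=D\mu .$$
Place $\mu$ locations at the point of each retained assignment, and call them a *cell*.

A set of at most three cells is *forbidden* if two of them belong to the same group or if together they falsify a clause. For each forbidden set place $k$ locations, called an *obstacle*, at the coordinatewise maximum of its points. For large $\nu$ there are $N\le n^4$ locations.

Let $R^*$ be the box between the origin and the coordinatewise maximum of the $D$ points of $\sigma^*$. It contains the cells of $\sigma^*$ and no other cell. It contains no obstacle, since it would then contain all cells of the corresponding forbidden set. So $\#R^*=k$.

Conversely, boxes are closed under coordinatewise maxima, so a box without an obstacle contains no forbidden set. If such a box has at least $k$ locations, then it contains exactly one cell from each group, and these cells satisfy $\Phi$. They are therefore the cells of $\sigma^*$.

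Thus every box with at least $k$ locations contains an obstacle or the locations of $R^*$. These are at most $N$ sets of size $k$. Consider the test that rejects if the proportion of 1's in one of them is at least $(q+p_A)/2$. By Hoeffding's inequality, its risk at $p_A$ is at most
$$(N+1)e^{-k(p_A-q)^2/2}\le(N+1)n^{-5}\le1/10 .$$
Hence the $A$-optimal algorithm has risk at most $1/2$ at $p$ on this design.

*A large Fourier coefficient.* Let $\phi(y)$ be the probability that the algorithm rejects the labels $y$. The functions
$$\chi_T(y):=\prod_{i\in T}\frac{y_i-q}{\sqrt{q(1-q)}},\qquad T\subset\{1,\dots,N\},$$
form an orthonormal basis under $\mathbb P_q$. Let $\hat\phi(T)$ be the coefficients of $\phi$, so that $\sum_T\hat\phi(T)^2\le1$. With $\lambda:=(p-q)/\sqrt{q(1-q)}$,
$$\frac12\le\mathbb E_{R^*,p,q}\,\phi-\mathbb E_q\,\phi=\sum_{\emptyset\ne T\subset R^*}\hat\phi(T)\lambda^{|T|}.$$
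The sum of $\lambda^{|T|}$ over the subsets of $t$ given cells is $(1+\lambda)^{\mu t}$, and $R^*$ has fewer than $2^D$ nonempty sets of cells. So for some $t\in\{1,\dots,D\}$ there is a set $T^*\subset R^*$ that meets exactly $t$ cells and satisfies
$$|\hat\phi(T^*)|\ge\eta:=2^{-D-1}(1+\lambda)^{-\mu t}.$$
By the choice of $\mu$,
$$1/\eta=O(n^{CAt/D}).\tag{7}$$

*Finding the coefficient.* Guess $t$ uniformly. For $j\le N$ and $V\subset\{1,\dots,j\}$, orthonormality gives
$$w_j(V):=\sum_{T:\ T\cap\{1,\dots,j\}=V}\hat\phi(T)^2=\mathbb E\big[\phi(Y)\phi(Y')\chi_V(Y)\chi_V(Y')\big].$$
Here $Y$ and $Y'$ have law $\mathbb P_q$, are independent in the first $j$ positions, and agree in the others. If $|V|\le k$, the integrand is at most $(q(1-q))^{-k}=O(n^{CA})$ in absolute value. So $w_j(V)$ can be estimated to within $\eta^2/4$, with failure probability at most $\eta^2/(8N)$, by $O(n^{CA})$ runs of the algorithm on simulated labels.

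Start with the list $\{\emptyset\}$. For $j=1,\dots,N$, replace each $V$ in the list by $V$ and $V\cup\{j\}$. Keep the sets of size at most $k$ whose estimated $w_j$ is at least $3\eta^2/4$. Give up if the list has more than $2/\eta^2$ members.

At most $4N/\eta^2$ estimates are made, so with probability at least $1/2$ all of them are accurate. Then the limit on the list is never exceeded, because $\sum_Vw_j(V)\le1$, and the final list contains $T^*$.

Choose a member of the final list uniformly. Give up unless it meets exactly $t$ cells and these belong to different groups. Otherwise fix the variables of these groups accordingly. This ends the round.

*Conclusion.* Set $\varepsilon:=C(A+\tau)/D$ with $C$ sufficiently large. A round takes time $O(n^{C(A+\tau)})=O(2^{\varepsilon\nu})$. Unless it gives up, it fixes $\nu'\ge t\lfloor\nu/D\rfloor$ variables, and the formula remains satisfiable if $T^*$ was chosen.

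Given a successful isolation, $T^*$ is chosen with probability at least $\eta^2/(4D)$. By (7) and $t\log_2n\le\nu'+D$, we have $\eta^{-2}=O(2^{\varepsilon\nu'})$. Therefore
$$\mathbb E\big[2^{\varepsilon\nu'}\,\mathbf 1(\text{the round ends with a satisfiable formula})\big]\ge\nu^{-O(1)}.\tag{8}$$

Repeat the round on the remaining formula until a bounded number of variables is left, and finish by exhaustive search. Each round removes at least a share $1/(2D)$ of the variables, so there are $O(\log\nu)$ rounds. By (8) and induction on the number of rounds, a satisfying assignment is found with probability at least $2^{-\varepsilon\nu-O(\log^2\nu)}$.

Independent repetitions, with a check of each output, therefore decide satisfiability in time $2^{2\varepsilon\nu+o(\nu)}$. The hypothesis gives $2\varepsilon\ge s$, that is, $A+\tau\ge sD/(2C)$. $\square$

**PROOF OF PROPOSITION 1.** A range tree (Bentley, 1980) is built in time $O(N\log^dN)$ and stores sets of locations of total size $O(N\log^dN)$. In time $O(\log^dN)$ it expresses the locations in any product of intervals as a disjoint union of $O(\log^dN)$ stored sets. Summing the labels first over the stored sets and then over these unions gives the second claim.

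The weights need not be stored. The weight of a location is $2^j$, where $j$ is the number of intervals $(l',r')$ on the current path of calls that contain its corresponding coordinate. So the weight is constant on each part of a partition of space into at most $(2U+1)^m$ products of intervals. The total weight in a slab can thus be computed with $(\log N)^{O(1)}$ queries to the range tree.

Binary search over the sorted coordinates then finds $y$ in $(\log N)^{O(1)}$ steps. The first claim follows from (4). $\square$
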